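# One Trigger per Event: A Normal Form for Dynamic Temporal Strategies, and the Complexity of Optimal Controllability in the Additive Case

Claude

*Autonomous unpublished manuscript*

## Abstract

When Nature chooses some durations of a temporal plan, the other events must be timed on line. Existing executives do this by propagating observations through a constraint network. We show that propagation is not needed to secure worst-case bounds on individual constraints. In a simple temporal problem with uncertainty, every dynamic strategy can be replaced by one in which each controllable event occurs at a fixed time or at a fixed delay after a single trigger. The trigger is the end of one activity or a timeout on it, whichever comes first. The replacement does not widen the range of the distance between any two events. Hence every dynamically controllable problem has a strategy of linear size. For semi-convex preferences over any c-semiring, these strategies attain every achievable combination of constraint-wise worst-case preferences.

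We then consider optimal dynamic controllability, which asks for an optimal schedule in every situation. Rossi, Venable and Yorke-Smith left the case of additive preferences open. With integer times written in binary, we prove that it is PSPACE-complete, already for linear preference functions. Choosing the start of the first uncertain activity is PSPACE-hard even when an optimal strategy is known to exist.

## 1. Introduction

An Earth observing satellite has to start an image after a slew has finished and after the clouds have cleared. It controls neither duration, and its operators care about how much time separates these events. A timetable fixed on the ground is easy to upload and to verify, but often no timetable works in all cases. The satellite must then react to what it observes. How complicated does this reaction have to be?

Simple Temporal Problems with Uncertainty (STPUs) model such plans (Vidal & Fargier, 1999). The existence of a safe reactive strategy, called *dynamic controllability*, can be tested in polynomial time (Morris, Muscettola, & Vidal, 2001; Morris, 2014). The strategy is normally kept implicit in a network of up to quadratic size, in which an event may wait for many others.

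Rossi, Venable, and Yorke-Smith (2006) added preferences from an arbitrary c-semiring, obtaining Simple Temporal Problems with Preferences and Uncertainty (STPPUs). They defined *optimal dynamic controllability* and proposed testing and execution algorithms for fuzzy preferences. The first question they left open is what happens for other semirings, especially when preferences are added together.

An agent can pursue two goals here. It can secure a given preference on each constraint whatever Nature does. It can also try to match, in each situation, the best schedule in hindsight. We obtain a result for each goal.

1. **A normal form.** Every dynamic strategy of an STPU is refined by one in which each executable listens to at most one activity (Theorem 1). To *refine* means that no distance between two time-points gets a smaller minimum or a larger maximum. For $n$ time-points, such a strategy is a table of $O(n)$ numbers and runs in $O(n\log n)$ total time.

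   The replacement does not depend on the preferences. It preserves the worst-case preference of every semi-convex constraint over every c-semiring (Theorem 2). In integer time, a table meeting given thresholds can be found in polynomial time whenever any dynamic strategy meets them (Theorem 3). In real time, if the order of observations and decisions is fixed, affine strategies also suffice (Theorem 4).

2. **The additive case.** With integer times in binary, optimal dynamic controllability for additive preferences is PSPACE-complete, even when every preference function is linear (Theorem 5). Executing optimally remains PSPACE-hard under the promise that it is possible (Theorem 6).

Both ingredients of the second result are tractable separately: additive linear preferences without uncertainty (Morris, Morris, Khatib, Ramakrishnan, & Bachmann, 2004), and uncertainty without preferences.

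Section 2 gives the background and Section 3 the normal form. Section 4 applies it to preferences, and Section 5 treats optimal controllability. Section 6 discusses related work and Section 7 concludes. All proofs are in Appendix A.

## 2. Background

### 2.1 Temporal Problems with Preferences and Uncertainty

Times are integers, as in Rossi et al. (2006), unless we say that they are real. Interval bounds are always integers.

**Definition 1 (STPU).** An STPU has $n$ time-points and $k$ *contingent links* $(A_i,C_i,[l_i,u_i])$, with $0\le l_i<u_i$. The points $C_i$ are distinct and are called *contingent*. All other points, including the $A_i$ and an origin $Z$, are *executable*. A *requirement constraint* on a pair $(p,v)$ confines $v-p$ to an interval. The requirement constraints include $0\le v-Z\le H$ for every $v$, where $H$ is the horizon.

A *situation* is a vector of durations $\omega\in\Omega=\prod_i[l_i,u_i]$. A *solution* in situation $\omega$ is a schedule with $Z=0$ and $C_i-A_i=\omega_i$ that satisfies all requirement constraints. □

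A c-semiring is a complete lattice of preference values with a monotone combination operator $\times$ (Bistarelli, Montanari, & Rossi, 1997). If $\times$ is idempotent, as for fuzzy and set-based preferences, it is the greatest lower bound.

**Definition 2 (STPPU).** An STPPU is an STPU in which each constraint $e$ has a preference function $f_e$ from its interval to a c-semiring. The preference of a solution is the $\times$-combination of its values on the constraints. A function $f_e$ is *semi-convex* if every set $\{t:f_e(t)\ge\alpha\}$ is a closed interval or is empty. □

In the *additive* (weighted) case, values are nonnegative costs, they are combined by summation, and smaller is better. A *hard* constraint costs $0$ throughout its interval. Up to sign and constants this is the utilitarian case, and up to logarithms it is the probabilistic semiring.

### 2.2 Controllability

A *strategy* $S$ gives each time-point $v$ a bounded nonnegative time $S_v(\omega)$, with $S_Z=0$ and $S_{C_i}=S_{A_i}+\omega_i$. It is *viable* if it yields a solution in every situation.

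**Definition 3 (dynamic strategy).** A strategy $S$ is *dynamic* if, for each executable $v$, we have $S_v(\omega')=S_v(\omega)$ whenever
$$S_v(\omega)<S_{A_i}(\omega)+\min(\omega_i,\omega'_i)+1\quad\text{for all $i$ with }\omega_i\ne\omega_i'.\qquad\square$$

In words, the end of a link can influence decisions from one time unit later. In integer time this is the usual requirement that decisions depend only on the strict past, in the corrected form of Hunsberger (2009). Moving every contingent point one unit later turns it into the model with instantaneous reaction.

**Definition 4 (DC and ODC).** A problem is *dynamically controllable* (DC) if it has a viable dynamic strategy. An STPPU is *optimally dynamically controllable* (ODC) if some dynamic strategy yields, in every situation, an optimal solution for that situation. We call such a strategy *optimal*. □

A problem is *ordered* if, for each executable $v$ and each link $i$, either $v\le C_i$ in all solutions or $v\ge C_i+1$ in all solutions.

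## 3. Trigger Strategies

### 3.1 The Normal Form

**Definition 5 (lag, refinement).** The *lag* from $p$ to $v$ under $S$ is
$$\lambda_S(p,v)=\inf_{\omega}\,\bigl(S_v(\omega)-S_p(\omega)\bigr).$$
A strategy $T$ *refines* $S$ if $\lambda_T(p,v)\ge\lambda_S(p,v)$ for all ordered pairs of time-points. □

The smallest closed interval containing all values of $S_v-S_p$ is $[\lambda_S(p,v),-\lambda_S(v,p)]$. Refinement can only shrink these intervals, so it preserves viability.

**Definition 6 (trigger strategy).** A strategy $T$ is a *trigger strategy* if each executable $v$ either has a constant time or obeys a rule
$$T_v=\min(T_{C_h},\,T_{A_h}+\tau)+c,\qquad l_h<\tau\le u_h,\quad c\ge1 .$$
The link $h$, the timeout $\tau$ and the delay $c$ depend only on $v$. The references from $v$ to $A_h$ must be acyclic. □

**Theorem 1.** *In integer or real time, every trigger strategy is dynamic, and every dynamic strategy $S$ of an STPU is refined by a trigger strategy. The latter can be computed from the lags of $S$ with $O(nk^2+n)$ arithmetic operations.*

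The problem need not be ordered. Activities may overlap, and the order in which they start and end may depend on the situation.

**Example 1.** A slew and a period of cloud cover both start at time $0$. They end at $C_1\in[0,10]$ and $C_2\in[0,4]$. A natural strategy starts the image at $B=\max(C_1,C_2)+1$. It gives
$$B\in[1,11],\qquad B-C_1\in[1,5],\qquad B-C_2\in[1,11].$$
No fixed time for $B$ meets these bounds. The rule $B=\min(C_1,6)+5$ meets all three and ignores the clouds. □

**Example 2.** Timeouts cannot be dropped. Let one link start at $0$ and end at $C\in[1,4]$, and require $B\in[2,3]$ and $|B-C|\le1$. Then $B=2$ when $C=1$, and $B=3$ when $C=4$. So $B$ is neither constant nor a fixed delay after $C$. The rule $B=\min(C,2)+1$ is viable. □

**Corollary 1.** *An STPU is DC if and only if it has a viable trigger strategy. Such a strategy is described by $O(n)$ numbers and can be executed with $O(n\log n)$ operations in total.*

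The execution can also be distributed. Each executable needs one signal, from the origin or from the owner of its link, and then counts down its own delay.

### 3.2 The Construction

To refine $S$, each point $v$ must come at least $\lambda_S(C_h,v)$ after every $C_h$. The obvious choice for $v$ is the pointwise maximum of these bounds, which depends on many links. We instead take their least upper bound within a smaller family of functions.

For $x,y\in\Omega$, let $x\wedge y$ be their componentwise minimum, and put
$$d(x)=\sum_i(x_i-l_i),\qquad \pi_x(\omega)=d(x\wedge\omega).$$

**Definition 7 (situation tree).** Start with the root $(l_1,\dots,l_k)$. For $h=1,\dots,k$, choose a point $x^h$ of the tree built so far and hang *segment $h$* from it. This segment is the path obtained by raising coordinate $h$ of $x^h$ from $l_h$ to $u_h$. A *tree function at $x$* is a function $t+\pi_x$, where $t$ is a constant and $x$ is a point of the tree. □

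In such a tree, $d(x)$ is the depth of $x$, and $x\wedge y$ is the deepest common ancestor of $x$ and $y$. We count each point among its own ancestors.

**Lemma 1.** *Any two tree functions $f,g$ have a least upper bound $f\vee g$ among the tree functions, in the pointwise order. It lies at an ancestor of the point of $f$ or of the point of $g$. It does not change when more segments are added.*

Given the lags $\lambda$ of $S$, number the links by nondecreasing $\lambda(Z,A_i)+l_i$. Put $J_0(v)=\lambda(Z,v)$ for every $v$. For $h=1,\dots,k$, let $a_h=J_{h-1}(A_h)$ and hang segment $h$ from the point of $a_h$. Then $a_h+\omega_h$ is a tree function at the end of that segment, and we put
$$J_h(v)=J_{h-1}(v)\vee\bigl(a_h+\omega_h+\lambda(C_h,v)\bigr).\tag{1}$$
The strategy of Theorem 1 is $T_v=J_k(v)$.

## 4. Determining Guaranteed Preferences

**Definition 8 (guarantee).** The *guarantee* $g_e(S)$ of a viable strategy on a constraint $e$ over $(p,v)$ is the greatest lower bound of $f_e(S_v(\omega)-S_p(\omega))$ over all situations. □

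**Theorem 2.** *Consider an STPPU with semi-convex preference functions over any c-semiring, in integer or real time. For every viable dynamic strategy $S$ there is a viable trigger strategy $T$ with $g_e(T)\ge g_e(S)$ for all constraints $e$ at once. If $\times$ is idempotent, the worst-case global preference of $T$ is also at least that of $S$.*

Neither a total order nor a discretization of the preferences is needed. For a non-idempotent operator, the theorem concerns each constraint's own worst case. It makes no claim about the worst case of their combination.

### 4.1 Algorithm Best-Trigger

The guarantee on a contingent link does not depend on the strategy. The algorithm therefore takes thresholds only for requirement constraints.

> **Pseudocode for Best-Trigger**
> 1. **Input** an STPPU and a threshold $\alpha_e$ for each requirement constraint $e$.
> 2. Form the STPU $Q$ by replacing each requirement interval with $\{t:f_e(t)\ge\alpha_e\}$.
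> 3. **If** $Q$ is not DC, report failure and **stop**.
> 4. **For each** ordered pair $(p,v)$ in turn, find by binary search the largest integer $\lambda(p,v)\in[-H,H]$ for which $Q$ together with $v-p\ge\lambda(p,v)$ is DC. Add this constraint to $Q$.
> 5. Apply construction (1) to $\lambda$ and **return** $T$.

**Theorem 3.** *Assume integer time and semi-convex preferences, and suppose the intervals in line 2 are computable in polynomial time. Then Best-Trigger runs in polynomial time. It fails only if no viable dynamic strategy guarantees all the thresholds. Otherwise it returns a viable trigger strategy that guarantees them and that no dynamic strategy strictly refines.*

### 4.2 Ordered Problems

**Theorem 4.** *In an ordered problem in real time, every viable dynamic strategy is refined by a dynamic strategy that is affine in $\omega$. For additive, convex, piecewise-linear costs, a linear program of polynomial size then minimizes the sum of the constraints' worst-case costs over all viable dynamic strategies.*

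The order assumption cannot be dropped. In Example 2 the only viable affine strategy is $B=2+(C-1)/3$, and it is not dynamic.

## 5. Determining Optimal Dynamic Controllability in the Additive Case

Refinement does not preserve the quality of each individual schedule. In Example 1, the trigger strategy starts the image at time $5$ when time $1$ would have been possible. We now show that optimality in every situation is much harder to achieve.

Call an additive STPPU *linear* if its contingent links are hard and each requirement constraint is either hard or has cost $t-a$ on its interval $[a,b]$. For a known situation, such a problem is a linear program with difference constraints.

**Theorem 5.** *For additive STPPUs with integer time, piecewise-linear costs and numbers in binary, deciding ODC is PSPACE-complete. Hardness holds for linear, ordered problems in which no two contingent links overlap in time.*

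One might still hope for an efficient executive that is optimal whenever this is possible, without being able to tell when it is.

**Theorem 6.** *From a quantified Boolean formula $\Phi$ one can compute, in polynomial time, an integer $t$ and a linear, ordered STPPU that is ODC, with numbers in binary, such that the following holds. Every optimal strategy starts the first contingent link at time $t-1$ if $\Phi$ is true, and at time $t$ if $\Phi$ is false.*

The *regret* of a strategy is its largest excess cost over the hindsight optimum. The least regret of these instances is zero. So, unless $\mathrm{P}=\mathrm{PSPACE}$, no polynomial-time executive achieves regret within any finite factor of the least possible.

The reduction simulates a game of cut and choose. The agent cuts an interval by starting an activity, and Nature selects a piece by making the activity very short or very long. After the last round, the remaining piece must have length zero if Nature's choices satisfy a given formula.

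Convex costs cannot ignore the durations between the two extremes, and these also need an optimal response. We make the remaining piece shrink to a point whenever a duration is far from both extremes. A layered family of costs ensures that this response cannot be improved in hindsight.

The reduction uses exponentially large times. A simpler argument gives a weaker bound for small numbers.

**Theorem 7.** *For additive STPPUs with convex costs and integer time, deciding ODC is coNP-hard even with horizon $H=3$ and costs written in unary.*

## 6. Related Work

Execution of STPUs goes back to the wait constraints of Morris et al. (2001), which inspired our timeouts. A wait is a lower bound, and a time-point may have many of them. A trigger rule is a single equation. Hunsberger (2016) gives an executive with $O(n^3)$ total time, and Cairo and Rizzi (2019) reduce this to $O(kn)$. Parts (a) and (b) of Lemma 3 below are forms of Cairo and Rizzi's propagation rules, stated for the lags of a strategy. The new step is to combine the resulting bounds in the lattice of Lemma 1.

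Morris (2014) and Hunsberger and Posenato (2024, 2025) construct and minimize dispatchable networks, which use $O(n^2)$ space. These networks retain the executive's freedom of choice, whereas a trigger strategy commits to one behaviour. Ku and De Micheli (1992) schedule operations by offsets from sets of anchors with unbounded delays. We know of no earlier proof that one anchor with a timeout suffices for STPUs.

Lemma 1 is a relative of the Helly property of balls in trees (Dress, 1984). Theorem 1 also has a Boolean analogue: in a true quantified 2-CNF formula, each existential variable can be set to a constant or to one universal literal (see Aspvall, Plass, & Tarjan, 1979).

Wah and Xin (2007) optimize the bounds of requirement constraints subject to DC, and show that this is NP-hard in general. Theorem 4 gives a compact formulation of an ordered, convex case. The linear program for affine rules follows Ben-Tal, Goryashko, Guslitzer, and Nemirovski (2004), and our contribution is its exactness. Bertsimas, Iancu, and Parrilo (2010) prove affine rules optimal in a different setting, that of one-dimensional systems with a worst-case total cost.

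DC is PSPACE-complete for networks with conditions (Cairo & Rizzi, 2016) or disjunctions (Bhargava & Williams, 2019). Those reductions use discrete choices that the formalism provides, and linear STPPUs have none. Our recursion reuses the later part of the network for both extremes of each link. This resembles the exponentially long "magic loops" of Hunsberger (2013), which do not cause hardness when there are no preferences.

From Rossi et al. (2006) we take the framework and the question. No proof here relies on their results for the fuzzy case.

## 7. Summary and Future Work

For worst-case guarantees on individual semi-convex constraints, one trigger per executable is as powerful as arbitrary dynamic control, whatever the semiring. For additive optimality in every situation, with times in binary, both testing and execution are PSPACE-hard, even with linear preferences.

Two questions remain open. The first is the exact complexity of additive ODC when times are written in unary, which we place only between coNP-hardness and PSPACE. The second is whether a similar normal form exists when a strategy must give stronger guarantees on smaller, more plausible ranges of durations.

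## Appendix A

### A.1 Proof of Lemma 1

For a tree function $f=t+\pi_x$, write $f^-=t$ and $f^+=t+d(x)$. For any $x,y\in\Omega$,
$$\pi_x(\omega)-\pi_y(\omega)\le\sum_i\max(x_i-y_i,0)=d(x)-d(x\wedge y),$$
with equality at $\omega=x$. So for $f$ at $x$ and $g$ at $y$,
$$\max_\omega\,(f-g)=f^+-g^--d(x\wedge y).\tag{2}$$

Assume without loss of generality that $f^+\ge g^+$, and put
$$t=\max\bigl(f^-,\;g^+-d(x\wedge y)\bigr).$$
Then $d(x\wedge y)\le f^+-t\le d(x)$. Let $z$ be the ancestor of $x$ at depth $f^+-t$, and let $j=t+\pi_z$. We have $j^+=f^+$ and $z\wedge y=x\wedge y$. By (2), $f\le j$ and $g\le j$.

Now let $e$ be a tree function at $w$ with $f\le e$ and $g\le e$. If $z\wedge w=x\wedge w$, then (2) gives $\max(j-e)=\max(f-e)\le0$.

Otherwise $x\wedge w$ lies strictly below $z$. Then $z\ne x$, so $t=g^+-d(x\wedge y)$. Moreover $z\wedge w=z$ and $y\wedge w=x\wedge y$. Hence
$$\max(j-e)=t-e^-=\max(g-e)\le0 .$$
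Thus $j=f\vee g$. Its formula involves only the paths from the root to $x$ and $y$, and it takes $O(k)$ operations to evaluate. □

### A.2 Proofs of Theorem 1 and Corollary 1

Fix a dynamic strategy $S$ and write $\lambda=\lambda_S$. Clearly $\lambda(v,v)=0$ and
$$\lambda(p,q)+\lambda(q,v)\le\lambda(p,v).\tag{3}$$

**Lemma 2.** *Let $v\ne C_i$, and suppose $S_v(\omega)<S_{A_i}(\omega)+l_i+1$. Then changing only $\omega_i$ leaves $S_v$ unchanged. In particular, $S_{A_i}$ never depends on $\omega_i$.*

**Proof.** For executable $v$ this follows from Definition 3. For $v=C_j$, apply the definition to $A_j$, which is no later than $C_j$. □

Say that link $h$ *binds* a time-point $v\ne C_h$ if $\lambda(A_h,v)<\lambda(C_h,v)+u_h$.

**Lemma 3.** *Number the links as in Section 3.2.*

*(a) If $h$ binds $v$, then $\lambda(A_h,v)\ge l_h+1$.*

*(b) If $p=Z$, or if $p=C_h$ and $h$ binds $C_i$, then $\lambda(p,C_i)\le\lambda(p,A_i)+l_i$.*

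*(c) If $h$ binds $A_i$ or $C_i$, then $h<i$.*

**Proof.** (a) Otherwise some situation has
$$S_v-S_{A_h}<\min\bigl(l_h+1,\;\lambda(C_h,v)+u_h\bigr).$$
Raise $\omega_h$ to $u_h$. By Lemma 2, neither $S_v$ nor $S_{A_h}$ changes. Then $S_v-S_{C_h}<\lambda(C_h,v)$, a contradiction.

(b) Take any $\omega$, and obtain $\omega'$ by lowering coordinate $i$ to $l_i$. The time of $A_i$ is the same in both situations, and we claim that the time of $p$ is too. This is clear for $Z$. For $p=C_h$, part (a) gives
$$S_{A_h}(\omega')<S_{C_i}(\omega')=S_{A_i}(\omega')+l_i .$$
By Lemma 2, $A_h$ has the same time in both situations. Since $h\ne i$, so does $C_h$. Therefore
$$S_{A_i}(\omega)-S_p(\omega)+l_i=S_{C_i}(\omega')-S_p(\omega')\ge\lambda(p,C_i).$$
Take the infimum over $\omega$.

(c) Let $h$ bind $v\in\{A_i,C_i\}$. By (b) and $l_i\ge0$, and then by (3) and (a),
$$\lambda(Z,A_i)+l_i\ge\lambda(Z,v)\ge\lambda(Z,A_h)+l_h+1.\qquad\square$$

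**Proof of Theorem 1.** Put $C_0=Z$, $\bar a_0=0$ and $\bar a_h=a_h+\omega_h$. By (1), $J_h(v)$ is the least upper bound of the functions $\bar a_g+\lambda(C_g,v)$ for $0\le g\le h$.

*Step 1: lags are preserved.* By (3), the tree function $J_h(v)-\lambda(p,v)$ is an upper bound of every $\bar a_g+\lambda(C_g,p)$ with $g\le h$. Hence
$$J_h(p)+\lambda(p,v)\le J_h(v).\tag{4}$$
For $h=k$ this says that $T_v-T_p\ge\lambda(p,v)$ in every situation.

*Step 2: only binding links contribute.* If $v\ne C_h$ and $h$ does not bind $v$, then
$$\bar a_h+\lambda(C_h,v)\le a_h+u_h+\lambda(C_h,v)\le a_h+\lambda(A_h,v)\le J_{h-1}(v),$$
where the last step is (4). So $J_h(v)=J_{h-1}(v)$.

*Step 3: $T$ is a strategy.* Since $\lambda(A_h,Z)\le0$, no link binds $Z$, by Lemma 3(a). Thus $T_Z=0$. Also $T_v\ge\lambda(Z,v)\ge0$. Step 2 and Lemma 3(c) give $T_{A_i}=J_{i-1}(A_i)=a_i$ and $T_{C_i}=J_i(C_i)$.

By Step 2, $J_{i-1}(C_i)$ is the least upper bound of the functions $\bar a_g+\lambda(C_g,C_i)$ for which $g=0$, or $g<i$ and $g$ binds $C_i$. By Lemma 3(b), each of these is at most
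$$\bar a_g+\lambda(C_g,A_i)+l_i\le a_i+l_i\le\bar a_i .$$
Therefore $T_{C_i}=J_{i-1}(C_i)\vee\bar a_i=\bar a_i=T_{A_i}+\omega_i$.

*Step 4: $T$ has trigger form.* We prove the following by induction on $h$, for all executables $v$ together:
$$\text{if $J_h(v)$ lies at $x$ and $x_g>l_g$, then } J_h(v)\ge a_g+l_g+1.\tag{5}$$
There is nothing to prove if $h=0$ or if $h$ does not bind $v$. If $h$ binds $v$, then (4) and Lemma 3(a) give
$$J_h(v)\ge J_{h-1}(v)\ge a_h+l_h+1 .$$
This proves (5) for $g=h$. By Lemma 1, any other raised coordinate of $x$ is already raised at the point of $J_{h-1}(v)$ or at the point of $a_h=J_{h-1}(A_h)$. The induction hypothesis applies to both functions, and $J_h(v)$ is at least both. This proves (5).

If $T_v$ lies at the root, it is constant. Otherwise it lies on some segment $g$, at a point whose coordinate $g$ is some $\tau>l_g$. Then
$$T_v=a_g+\min(\omega_g,\tau)+c$$
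for a constant $c$. Evaluating (5) at $\omega_g=l_g$ gives $c\ge1$. The function $T_{A_g}=a_g$ lies at the root or on a segment of smaller index, so the references are acyclic. The construction uses $nk$ least upper bounds, which gives the operation count.

*Step 5: trigger strategies are dynamic.* Use induction along the references, constants being trivial. Let $v$ have the rule $(h,\tau,c)$, and let $\omega,\omega'$ satisfy the hypothesis of Definition 3 for $v$. They also satisfy it for the earlier point $A_h$, so $T_{A_h}$ agrees on them. If $\omega_h=\omega'_h$, we are done. Otherwise the hypothesis reads
$$\min(\omega_h,\tau)+c<\min(\omega_h,\omega_h')+1 .$$
Since $c\ge1$, both durations exceed $\tau$. Hence $T_v$ agrees as well. □

**Proof of Corollary 1.** The equivalence follows because refinement preserves viability. For execution, keep a priority queue that initially holds the executables with constant times. When $A_h$ occurs, insert each $v$ with a rule $(h,\tau,c)$ at time $A_h+\tau+c$. If $C_h$ occurs before $A_h+\tau$, move $v$ to $C_h+c$. Each executable causes at most three queue operations. □

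### A.3 Proofs of Theorems 2, 3 and 4

**Proof of Theorem 2.** Let $T$ be a trigger strategy refining $S$. For a constraint $e$ on $(p,v)$, the set $\{t:f_e(t)\ge g_e(S)\}$ is a closed interval containing all values of $S_v-S_p$. It therefore contains all values of $T_v-T_p$, and so $g_e(T)\ge g_e(S)$. If $\times$ is the greatest lower bound, the worst-case global preference is the greatest lower bound of the guarantees. □

**Proof of Theorem 3.** A viable dynamic strategy guarantees the thresholds exactly when it is viable for the STPU of line 2. This justifies line 3.

After line 4, $Q$ is still DC. Any viable dynamic strategy $S$ for it has $\lambda_S\ge\lambda$. If $\lambda_S(p,v)>\lambda(p,v)$, then $S$ would have witnessed a larger value when $(p,v)$ was treated. So $\lambda_S=\lambda$, and Theorem 1 applies to line 5. Every dynamic strategy refining the output is viable for the final $Q$, and thus also has lags $\lambda$.

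It remains to justify the DC tests. Morris (2014) decides DC in $O(n^3)$ operations for real time with instantaneous reaction. Moving the contingent points one unit later converts Definition 3 into that model. We check that integer and real DC coincide.

Given a viable real-time dynamic strategy, restrict it to integer situations and round its times down. This preserves the links and all integer difference bounds. It also preserves Definition 3, because for an integer $m$ the inequality $\lfloor S_v\rfloor<\lfloor S_{A_i}\rfloor+m+1$ implies $S_v<S_{A_i}+m+1$.

Conversely, apply Theorem 1 to a viable integer-time dynamic strategy. The resulting rules also define a trigger strategy for real durations, with the same lags by (2). □

**Proof of Theorem 4.** Take the strategy $T$ constructed for Theorem 1, and replace each $\pi_x$ by
$$\tilde\pi_x(\omega)=\sum_i\frac{(x_i-l_i)(\omega_i-l_i)}{u_i-l_i}.$$
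The points of $A_i$ and $C_i$ differ only in coordinate $i$, where they equal $l_i$ and $u_i$. So the link equations still hold. The maximum of $\tilde\pi_x-\tilde\pi_y$ is again $\sum_i\max(x_i-y_i,0)$. The new strategy $\tilde T$ thus has the same lags as $T$, and it is viable.

Suppose an executable $v$ satisfies $v\le C_i$ in all solutions. Lemma 2, applied to $T$ at $\omega_i=l_i$, shows that $T_v$ does not depend on $\omega_i$. Its point therefore has coordinate $l_i$, and $\tilde T_v$ does not depend on $\omega_i$ either. So each executable uses only links that end at least one unit before it in every solution. Any viable strategy with this property is dynamic.

For the linear program, write $S_v=s_v+\sum_i\beta_{vi}(\omega_i-l_i)$. Impose $S_Z=0$ and the link equations coefficient by coefficient. Set $\beta_{vi}=0$ for each executable $v$ with $v\le C_i$ in all solutions; shortest paths identify these pairs. For each constraint $e$ on $(p,v)$, take variables $L_e,U_e$ in its interval, with
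$$L_e\le s_v-s_p+\sum_i(u_i-l_i)\min(\beta_{vi}-\beta_{pi},0),$$
$$U_e\ge s_v-s_p+\sum_i(u_i-l_i)\max(\beta_{vi}-\beta_{pi},0).$$
Minimize $\sum_e\max(f_e(L_e),f_e(U_e))$. A convex function attains its maximum over an interval at an endpoint, so this program is exact. Auxiliary variables make it linear. □

### A.4 Proofs of Theorems 5 and 6

Deciding a quantified Boolean formula $\Phi=Q_1x_1\cdots Q_mx_m\,\varphi$, with $m\ge1$, is PSPACE-complete (Stockmeyer & Meyer, 1973). Write $[\Phi]\in\{0,1\}$ for its truth value.

#### The recursion

Let $F$ be a Boolean formula in bits $b_1,\dots,b_r$, and let $D_1,\dots,D_{r+1}$ be positive integers with $D_{r+1}=1$. Define functions $\delta_j$ on $\{0,1\}^{j-1}$ by
$$\delta_{r+1}(b)=1-F(b),\qquad \delta_j(b)=\min\bigl(D_j,\;\delta_{j+1}(b0)+\delta_{j+1}(b1)\bigr).$$

**Lemma 4.** *From $\Phi$ one can compute such data in polynomial time, with $r=3m+1$, all $D_j\le2^r$, $D_1=2D_2$, and*
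$$\delta_2(1)=D_2-[\Phi],\qquad\delta_2(0)=D_2-1+[\Phi].$$

**Proof.** We use the standard device of guessing the unique correct values of subformulas. The bits are $e_0$, followed by blocks $y_s^0,y_s^1,x_s$ for $s=1,\dots,m$. Let $e_s$ abbreviate $y_s^{x_s}$. Let $\circ_s$ be disjunction if $Q_s=\exists$, and conjunction otherwise. The formula $F$ asserts
$$e_{s-1}=y_s^0\circ_s y_s^1\quad(1\le s\le m),\qquad e_m=\varphi(x).$$
Put $D_j=2D_{j+1}-1$ if bit $j$ is one of the $x_s$, and $D_j=2D_{j+1}$ otherwise.

Let $\nu_j=D_j-\delta_j\ge0$, so that $\nu_{r+1}=F$. If the two successor values are $\nu^0$ and $\nu^1$, then $\nu_j=\max(0,\nu^0+\nu^1-1)$ at a bit $x_s$, and $\nu_j=\nu^0+\nu^1$ at any other bit.

We claim that once the bits through block $s$ are fixed, $\nu$ is the indicator of the following event: the first $s$ equations hold, and $e_s$ is the truth value of the remaining quantified formula. This is clear for $s=m$. Going backwards, the step at $x_s$ takes a conjunction, which requires both $y_s^0$ and $y_s^1$ to be correct. Exactly one pair is correct. So the sum over pairs is $1$ precisely when the first $s-1$ equations hold and $e_{s-1}$ is correct, and it is $0$ otherwise. The case $s=0$ is the lemma. □

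#### The problem $P_\Phi$

Put $E=2^r$ and $R=2r+2$. For $i=r,\dots,1$, define
$$\rho_i=2\Bigl(rE+\sum_{j>i}\theta_j\Bigr),\qquad\theta_i=R\rho_i .$$
These numbers have polynomially many bits.

Write $F$ in negation normal form and turn it into an undirected series-parallel graph with edges labelled by literals. Its two terminals are joined by a path of true literals exactly when $F$ holds. Let $W$ be the larger of its numbers of nodes and edges.

*Time-points.* There are stages $1,\dots,r+1$. Stage $j$ contains executables $L_j$ and $U_j$, an executable $A_j$ if $j\le r$, and an executable $M_{j-1}$ if $j\ge2$. Stage $r+1$ also contains the nodes of the graph, with $L_{r+1}$ and $U_{r+1}$ as its terminals, and the auxiliary points introduced below.

Let $\Lambda=30\theta_1$. Stage $j$ has nominal time $2j\Lambda$, and $C_j$ has nominal time $(2j+1)\Lambda$. Hard constraints keep each of these points within $10\theta_1$ of its nominal time. Link $j$ has bounds $\Lambda\pm2\theta_j$.

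**From now on, times and durations denote offsets from their nominal values.** Thus $C_j=A_j+\omega_j$ with $|\omega_j|\le2\theta_j$. The problem is ordered and its links do not overlap. A viable strategy is dynamic exactly when each stage $j$ depends only on $\omega_1,\dots,\omega_{j-1}$. This is equally true under the definition of Rossi et al. (2006).

*Hard constraints.* Require $L_1=0$ and $U_1=D_1-1$. For $1\le j\le r$, require
$$L_{j+1}\le M_j\le U_{j+1},\quad U_{j+1}\ge U_j-\theta_j,\quad L_{j+1}\le L_j+\theta_j,\quad U_{j+1}-L_{j+1}\le D_{j+1}.\tag{6}$$
We call $G_j=U_j-L_j$ the *gap* at stage $j$.

*Spans.* A *span* is the maximum of some terms minus the minimum of some terms, where each term is a time-point plus an integer. To charge a span, add executables $X,X'$ to the last stage. Require $X$ to be at least each term of the maximum and $X'$ to be at most each term of the minimum. Put the cost $X-X'+20\theta_1$ on this pair.

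Apart from the constant, this cost is at least the span. Equality is attainable in all the schedules constructed below, because their terms have absolute value at most $5\theta_1$. Integer weights are obtained by repetition. We use two kinds of costs.

*Staircases.* For each $j$, charge the following sum of spans with weight $rW^2$:
$$\sigma_j=(C_j-M_j)+\sum_{s=-R}^{R}\bigl(|M_j-A_j-s\rho_j|+|C_j-M_j-s\rho_j|\bigr).$$
For fixed $\omega_j$, this is a convex function of $z=M_j-A_j$. Suppose $z\in(s\rho_j,(s+1)\rho_j)$ and $\omega_j-z\in(s'\rho_j,(s'+1)\rho_j)$, with $-R-1\le s,s'\le R$. Then its slope is $2(s-s')-1$.

Write $\omega_j=2s\rho_j+t$ with $0\le t<2\rho_j$, and put $\psi_j=s\rho_j+\min(t,\rho_j)$. The slope is at most $-1$ just to the left of $\psi_j$ and at least $1$ just to the right. So $\sigma_j$ has its minimum $\sigma_j^{\min}$ at $\psi_j$, and
$$\sigma_j\ge\sigma_j^{\min}+|M_j-A_j-\psi_j|.\tag{7}$$
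Also $|\psi_j|\le\theta_j$ and $|\psi_j-\omega_j/2|\le\rho_j/2$. If $\omega_j=\pm2\theta_j$, then $\psi_j=\pm\theta_j$.

*Clamps.* Let $\mu_i=(A_i+C_i)/2$. A *clamp* of link $i$ on a pair $(p,q)$, with opening $g$, is
$$\kappa(p,q)=\max(p,q,\mu_i+g)-\min(p,q,\mu_i-g).$$
The clamps of link $i$ form layers $i,\dots,r+1$:

| Layer $j$ | Pairs | Opening $g$ | Weight of each |
|---|---|---|---|
| $i\le j<r$ | $(M_j,A_{j+1})$ | $\lvert\omega_i\rvert/2-2(r+1-j)\rho_i$ | $W^2$ |
| $r$ | $(M_r,y)$ for each graph node $y$ | $\lvert\omega_i\rvert/2-2\rho_i$ | $W$ |
| $r+1$ | each edge labelled $b_i$ | $-\omega_i/2$ | $1$ |
| $r+1$ | each edge labelled $\neg b_i$ | $\omega_i/2$ | $1$ |

Each clamp is a span. Indeed, $\mu_i\pm\omega_i/2$ are $C_i$ and $A_i$, and $\mu_i\pm|\omega_i|/2$ are their maximum and minimum. Three properties follow directly from the formula.

* **(K1)** $\kappa(p,q)\ge\max(2g,|p-q|)$. We call $\max(2g,0)$ the *floor* of the clamp. It depends only on the situation.
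* **(K2)** Suppose $p$ and $q$ are within $\rho_i$ of $\mu_i$. The clamp is at its floor if $g\ge\rho_i$, or if $g\le-\rho_i$ and $p=q$.
* **(K3)** $\kappa(p,q)\ge\kappa(p,p)$, and $\kappa(p,p)$ is a $1$-Lipschitz function of $p-\mu_i$.

Let $\Gamma_i$ be the weighted sum of the clamps of link $i$. Up to a constant, the total cost is
$$\sum_{i=1}^r\Bigl(\Gamma_i+W^2\sum_{j=1}^r\sigma_j\Bigr).\tag{8}$$
This completes $P_\Phi$. It is linear and has polynomial size.

#### An optimal strategy

**Lemma 5.** *$P_\Phi$ has an optimal strategy with $A_1=D_2-[\Phi]$.*

**Proof.** Set $b_j=1$ if $\psi_j\ge0$, and $b_j=0$ otherwise. The strategy maintains $0\le G_j\le\delta_j(b)$, where $b=b_1\cdots b_{j-1}$. This holds for $j=1$ by Lemma 4.

At stage $j$, choose an integer $A_j\in[L_j,U_j]$ with
$$U_j-A_j\le\delta_{j+1}(b0),\qquad A_j-L_j\le\delta_{j+1}(b1).\tag{9}$$
The invariant makes this possible. For $j=1$, the only choice is $A_1=D_2-[\Phi]$. After observing $\omega_j$, put
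$$M_j=A_j+\psi_j,\quad U_{j+1}=\max(M_j,U_j-\theta_j),\quad L_{j+1}=\min(M_j,L_j+\theta_j).\tag{10}$$
Then
$$G_{j+1}=\max(0,\,U_j-A_j-\theta_j-\psi_j)+\max(0,\,A_j-L_j-\theta_j+\psi_j).$$
Recall that $G_j\le E\le\theta_j$. If $b_j=1$, the first term vanishes and the second is at most $A_j-L_j$. If $b_j=0$, the second vanishes and the first is at most $U_j-A_j$. So the invariant and (6) hold. Moreover $G_{j+1}\le G_j$, and $G_{j+1}=0$ whenever $|\psi_j|\le\theta_j-E$.

In the last stage, give the value $U_{r+1}$ to the graph nodes joined to that terminal by true literals. Give the value $L_{r+1}$ to the other nodes. This is consistent, since $G_{r+1}=0$ when the terminals are joined. Every edge with a true literal then has equal endpoints. Set the auxiliary points to their maxima and minima. The strategy is viable and dynamic.

Both arguments of every clamp of link $i$ are within
$$\rho_i/2+rE+\sum_{j>i}\theta_j=\rho_i\tag{11}$$
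of $\mu_i$. To see this, follow the chain $\mu_i,M_i,A_{i+1},M_{i+1},\dots,M_r,y$. Its first step is at most $\rho_i/2$, each step from $A_j$ to $M_j$ is at most $\theta_j$, and each other step is at most $E$.

Fix a situation, and mark the times of any competing solution with primes. We show that the competitor cannot reduce the $i$th summand of (8), for any $i$. Our staircases are all at their minima.

*Case 1: $G_{i+1}>0$.* Then $|\psi_i|>\theta_i-E$. So $\omega_i$ has the sign of $\psi_i$, and $|\omega_i|/2\ge\theta_i-\rho_i=(2r+1)\rho_i$. The clamps on edges with true literals have $g\le-\rho_i$ and equal arguments. All other clamps of link $i$ have $g\ge\rho_i$. By (11) and (K2), every clamp is at its floor, so the summand is minimal.

*Case 2: $G_{i+1}=0$.* All later gaps are zero, so every clamp of link $i$ has equal arguments. In every layer $j$, including $j=r+1$,
$$|g|=\Bigl|\,|\omega_i|/2-2(r+1-j)\rho_i\Bigr| .$$
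At most one layer $j^*$ has $|g|<\rho_i$. By (K2), all other layers are at their floors. If there is no such layer, we are done.

Otherwise, every layer before $j^*$ has $g\le-\rho_i$. Its clamps cost us $0$, and by (K1) they cost the competitor at least $|p'-q'|$ per unit of weight. Put
$$\Delta=\sum_{j=1}^r|M'_j-A'_j-\psi_j|+\sum_{i\le j<\min(j^*,r)}|A'_{j+1}-M'_j| .$$
By (7), the competitor pays at least $W^2\Delta$ more than we do on the staircases and on the layers before $\min(j^*,r)$.

Suppose $j^*\le r$. Summing along the chain shows that $M_{j^*}-\mu_i$ differs between the two schedules by at most $\Delta$. Layer $j^*$ has total weight at most $W^2$. By (K3), the competitor saves at most $W^2\Delta$ on it.

Suppose $j^*=r+1$. For a graph node $y$, the value $y-\mu_i$ differs by at most $\Delta+|y'-M'_r|$. The layer has at most $W$ clamps, so the saving is at most
$$W\Delta+W\sum_y|y'-M_r'| .$$
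The competitor pays at least the second term on layer $r$, where we pay nothing.

In both subcases the saving does not exceed the extra cost. □

#### The first cut is forced

Let $P'_\Phi$ be $P_\Phi$ with the additional hard constraint $A_1=D_2-1$.

**Lemma 6.** *Every optimal strategy of $P_\Phi$, and every optimal strategy of $P'_\Phi$, has $A_1=D_2-[\Phi]$.*

**Proof.** Consider the *extreme* situations, indexed by $b\in\{0,1\}^r$, in which $\omega_j=2\theta_j$ if $b_j=1$ and $\omega_j=-2\theta_j$ if $b_j=0$.

For a known extreme situation, the following schedule solves both problems. Take $A_1=D_2-1$ and use (10) throughout, so that $G_2\le D_2$. Take $A_2=L_2$ if $b_2=1$, and $A_2=U_2$ otherwise, so that $G_3=0$. Take $A_j=L_j$ afterwards, and give all graph nodes the value $M_r$.

The bound (11) holds for this schedule, and $|\omega_i|/2=\theta_i$ for all $i$. As in Case 1 above, every clamp is at its floor. Every staircase is at its minimum.

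Consequently every optimal solution in an extreme situation has all clamps at their floors and all staircases at their minima. By (7), it has $M_j=A_j+\omega_j/2$. By (K1), every edge with a true literal has equal endpoints. So $G_{r+1}=0$ if $F(b)$ holds, and in all cases $G_{r+1}\le\delta_{r+1}(b)$.

Now take an optimal strategy. We show by backward induction that $G_j\le\delta_j(b)$ after every extreme prefix $b$ of length $j-1$. The values $L_j,A_j,U_j$ are determined by that prefix. By (6), if the next bit is $0$, then
$$G_{j+1}\ge(U_j-\theta_j)-M_j=U_j-A_j .$$
If the next bit is $1$, then
$$G_{j+1}\ge M_j-(L_j+\theta_j)=A_j-L_j .$$
The induction hypothesis therefore gives both inequalities in (9). Adding them and using $G_j\le D_j$ gives $G_j\le\delta_j(b)$. For $j=1$, (9) forces $A_1=D_2-[\Phi]$. □

**Proof of Theorem 6.** Apply Lemmas 5 and 6 to $P_\Phi$, with $t=2\Lambda+D_2$. □

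**Proof of Theorem 5.** If $\Phi$ is true, the strategy of Lemma 5 satisfies the additional constraint of $P'_\Phi$, and so it is optimal for $P'_\Phi$. If $\Phi$ is false, Lemma 6 shows that $P'_\Phi$ has no optimal strategy. This proves hardness.

For membership, represent execution as a game of real-time decisions, following Hunsberger (2009). The agent names the next time at which it will act if nothing is observed earlier, together with a nonempty set of executables. Nature responds, within the duration bounds, in one of two ways. It names an earlier time at which the next links end, and names those links. Or it lets the agent act and names the links, if any, that end at that time. Play resumes one time unit after the events just fixed. Once no executable remains, Nature ends the remaining links.

The agent's strategies in this game induce exactly the dynamic strategies. Each round fixes at least one time-point, so there are at most $n$ rounds. The agent loses if the horizon is exceeded, so each move has polynomial length. At the end, check the constraints and check universally that no solution in the same situation is cheaper. This is an alternating polynomial-time computation, so ODC is in PSPACE (Chandra, Kozen, & Stockmeyer, 1981). □

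### A.5 Proof of Theorem 7

Given a graph and an integer $t\ge1$, deciding whether every cut has at most $t$ edges is coNP-complete (Garey, Johnson, & Stockmeyer, 1976). We may assume that $t$ is at most the number of edges.

Give each vertex $v$ a link $(A_v,C_v,[2,3])$. Add executables $X,X'$ with $0\le X'\le A_v\le X\le1$ for all $v$. Let the cost be
$$t(X-X')+\sum_{\text{edges }vw}|C_v-C_w| .$$
All decisions precede all observations. Optimality when all durations are equal forces $X=X'$. With $X=X'$, the cost in situation $\omega$ is the size of the cut that $\omega$ defines.

Any solution with $X\ne X'$ costs at least $t$. The hindsight choice $X'=0$, $X=1$, $A_v=3-\omega_v$ costs exactly $t$. So the problem is ODC if and only if every cut has at most $t$ edges. □

## References

Aspvall, B., Plass, M. F., & Tarjan, R. E. (1979). A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters, 8*.

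Ben-Tal, A., Goryashko, A., Guslitzer, E., & Nemirovski, A. (2004). Adjustable robust solutions of uncertain linear programs. *Mathematical Programming, 99*.

Bertsimas, D., Iancu, D. A., & Parrilo, P. A. (2010). Optimality of affine policies in multistage robust optimization. *Mathematics of Operations Research, 35*.

Bhargava, N., & Williams, B. (2019). Complexity bounds for the controllability of temporal networks with conditions, disjunctions, and uncertainty. *Artificial Intelligence, 271*.

Bistarelli, S., Montanari, U., & Rossi, F. (1997). Semiring-based constraint satisfaction and optimization. *Journal of the ACM, 44*.

Cairo, M., & Rizzi, R. (2016). Dynamic controllability of conditional simple temporal networks is PSPACE-complete. In *Proc. TIME*. arXiv:1608.08545.

Cairo, M., & Rizzi, R. (2019). Dynamic controllability of simple temporal networks with uncertainty: Simple rules and fast real-time execution. *Theoretical Computer Science, 797*.

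Chandra, A. K., Kozen, D. C., & Stockmeyer, L. J. (1981). Alternation. *Journal of the ACM, 28*.

Dress, A. W. M. (1984). Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups. *Advances in Mathematics, 53*.

Garey, M. R., Johnson, D. S., & Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science, 1*.

Hunsberger, L. (2009). Fixing the semantics for dynamic controllability and providing a more practical characterization of dynamic execution strategies. In *Proc. TIME*.

Hunsberger, L. (2013). Magic loops in simple temporal networks with uncertainty. In *Proc. ICAART*.

Hunsberger, L. (2016). Efficient execution of dynamically controllable simple temporal networks with uncertainty. *Acta Informatica, 53*.

Hunsberger, L., & Posenato, R. (2024). Converting simple temporal networks with uncertainty into minimal equivalent dispatchable form. In *Proc. ICAPS*.

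Hunsberger, L., & Posenato, R. (2025). Recent algorithmic advances in simple temporal networks with uncertainty: From faster controllability checking to faster execution. *Information and Computation, 307*, 105356.

Ku, D. C., & De Micheli, G. (1992). Relative scheduling under timing constraints. *IEEE Transactions on Computer-Aided Design, 11*.

Morris, P. (2014). Dynamic controllability and dispatchability relationships. In *Proc. CPAIOR*.

Morris, P., Morris, R., Khatib, L., Ramakrishnan, S., & Bachmann, A. (2004). Strategies for global optimization of temporal preferences. In *Proc. CP*.

Morris, P., Muscettola, N., & Vidal, T. (2001). Dynamic control of plans with temporal uncertainty. In *Proc. IJCAI*.

Rossi, F., Venable, K. B., & Yorke-Smith, N. (2006). Uncertainty in soft temporal constraint problems: A general framework and controllability algorithms for the fuzzy case. *Journal of Artificial Intelligence Research, 27*, 617–674. arXiv:1110.2212.

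Stockmeyer, L. J., & Meyer, A. R. (1973). Word problems requiring exponential time. In *Proc. STOC*.

Vidal, T., & Fargier, H. (1999). Handling contingency in temporal constraint networks: From consistency to controllabilities. *Journal of Experimental and Theoretical Artificial Intelligence, 11*.

Wah, B. W., & Xin, D. (2007). Optimization of bounds in temporal flexible plans with dynamic controllability. *International Journal on Artificial Intelligence Tools, 16*.
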